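# On the Dwell Time Needed to Synchronize Linear Systems over Directed Switching Topologies: A Sharp Polylogarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how slowly a directed network must switch for a static gain to synchronize partial-state coupled linear systems. The network has a fixed number $N\ge3$ of nodes and nonzero weights in a fixed compact interval. Its union over every time window of length $T$ contains a directed spanning tree. For every stabilizable agent without exponentially unstable modes, we prove that a dwell time of order $(\log T)^{N-2}$ suffices for uniform exponential synchronization. No condition on the trajectories is needed. The exponent cannot be lowered: for single-input harmonic oscillators and large $T$, every static gain fails on some network whose dwell time is of this order. For stabilizable agents with an exponentially unstable mode, the critical dwell time is of order $T$. Together, these results give the order of the critical dwell time for all stabilizable agents of dimension at most two. The main tool is a perturbation bound for long products of stochastic matrices.

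**Index Terms:** Synchronization, directed switching topology, linear system, dwell time, products of stochastic matrices.

## I. Introduction

Single integrators reach consensus over a switching network under uniform joint connectivity, whether or not the links are directed [2]–[4]. For higher-order agents coupled through part of their state, direction matters much more. This paper concerns such agents under a static feedback of relative states.

For undirected networks, quadratic Lyapunov functions and orthogonal projections give a well-developed theory. Marginally stable agents can be synchronized under joint connectivity with any positive dwell time [5], [6], and necessary and sufficient conditions are known [7], [8]. Exponentially unstable modes can be tolerated if they are weak relative to the network [9], [10].

For directed networks, the available results use additional structure. Examples are an input matrix of full row rank [11], the exchange of controller states [12], double-integrator dynamics [13], and a coupling that commutes with the system matrix [14].

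The closest work is that of Qin, Ma, Yu and Wang [1], who treat partial-state coupling over general directed networks. Their Theorem 1 gives a sufficient inequality whose constants depend on the state of the system. Their Theorem 2 assumes that these constants are uniformly bounded and that the agents are marginally stable. It then obtains synchronization for a long dwell time, with a bound that contains one term for each switching in a connectivity window. This leaves open whether the assumption on the state can be removed, and how long the dwell time has to be.

We answer both questions in the worst case over all networks with $N\ge3$ nodes, nonzero weights in $[1,\bar a]$, dwell time $\tau$ and connectivity window $T$. The contributions are as follows.

1. For every stabilizable agent with no eigenvalue in the open right half-plane, a static gain achieves exponential synchronization if $\tau\ge C[\ln(C'T/\tau)]^{N-2}$. The constants are explicit and depend only on the agent, $N$ and $\bar a$. For these agents, this replaces the state-dependent conditions of [1, Theorems 1 and 2] by one that can be checked in advance. Jordan blocks on the imaginary axis are allowed.

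2. For single-input harmonic oscillators and large $T$, no static gain works if $\tau\le c_N(\ln T)^{N-2}$. The exponent is therefore optimal for every $N\ge3$. In particular, the undirected theorem of [6] fails for directed networks, already with three agents and however the gain is redesigned.

3. For every stabilizable agent with an eigenvalue in the open right half-plane, the critical dwell time is of order $T$.

The exponent $N-2$ also appears in the *coin problem* of complexity theory. Building on Brody and Verbin [15], Steinberger [16] showed that a read-once branching program of width $N$ and length $Q$ cannot detect a bias below $1/O(\log Q)^{N-2}$; see also [17]. We borrow their idea of reducing the width by random restrictions. Our perturbations are matrix-valued and have no probabilistic meaning, so we prove the required estimate in full. Our lower bound runs the AND–OR amplification of [18], [15] over the complex numbers.

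Section II formulates the problem, and Section III collects technical lemmas. Section IV studies the evolution of the agents without any connectivity assumption. The main results are stated in Section V and proved in Section VI. Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. For a block matrix, $\|X\|_*=\max_i\sum_j\|X_{ij}\|$, which is submultiplicative. A scalar matrix $S$ is identified with $S\otimes I$ where needed. We write $\operatorname{diam}z=\max_{i,j}\|z_i-z_j\|$. The symbols $O$ and $\Theta$ refer to $T\to\infty$ with the agent, $N$ and $\bar a$ fixed. We often use $e^x-1\le2x$ for $0\le x\le1$. Auxiliary symbols are local to each proof.

## II. Graphs and Problem Formulation

### A. Graph and Matrix Notions

The graph $\mathcal G(t)$ has nodes $1,\dots,N$, with $N\ge3$, and adjacency matrix $\mathcal W(t)=[a_{ij}(t)]$ with zero diagonal. It contains the edge $(j,i)$ when $a_{ij}(t)>0$, in which case we say that $i$ listens to $j$. Its Laplacian is $L(t)$. A graph is *rooted* if it contains a directed spanning tree. A possibly rectangular matrix is *stochastic* if it is nonnegative with unit row sums.

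**Definition 1.** A block matrix $\tilde S$ with $d\times d$ blocks is a *$\delta$-perturbation* of a stochastic matrix $S$ if, for all $i,j$,
$$\sum_l\tilde S_{il}=I,\qquad \|\tilde S_{ij}-S_{ij}I\|\le\delta S_{ij}.$$

In this case $\|\tilde S-S\|_*\le\delta$. The product of a $\delta$-perturbation and a $\delta'$-perturbation is a $((1+\delta)(1+\delta')-1)$-perturbation of the product.

**Definition 2.** For a square stochastic $S$, let $\hat S$ be the random 0–1 stochastic matrix with independent rows and mean $S$. The *activity* $\alpha(S)$ is the probability that $\hat S$ has a zero column.

### B. System Model and Problem

As in [1], the agents obey
$$\dot x_i=Ax_i+\phi BK\sum_{j=1}^Na_{ij}(t)(x_j-x_i),\qquad x_i\in\mathbb R^n,\tag{1}$$
with feedback matrix $K$ and coupling strength $\phi>0$. Fix $\bar a\ge1$.

**Assumption 1.** The switching graph belongs to the class $\mathcal S(\tau,T)$ defined by three conditions:

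- (a) $a_{ij}(t)\in\{0\}\cup[1,\bar a]$;
- (b) $\mathcal G(t)$ is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge\tau$;
- (c) the union graph over $[t,t+T)$ is rooted for every $t\ge0$.

After rescaling $\phi$, condition (a) covers any finite family of graphs.

**Assumption 2.** $(A,B)$ is stabilizable.

**Assumption 3.** $A$ has no eigenvalue with positive real part.

A pair $(K,\phi)$ *synchronizes* $\mathcal S(\tau,T)$ if $\operatorname{diam}x(t)\to0$ for every graph in the class and every initial state. It does so *uniformly exponentially* if
$$\operatorname{diam}x(t)\le ce^{-\lambda(t-s)}\operatorname{diam}x(s),\qquad t\ge s\ge0,$$
with $c,\lambda>0$ common to the class. Our object is the *critical dwell time*
$$\tau^*(T)=\inf\{\tau>0:\ \text{some }(K,\phi)\text{ synchronizes }\mathcal S(\tau,T)\}.$$
The gain may depend on $N,\bar a,\tau$ and $T$. Note that the class shrinks as $\tau$ grows.

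Under Assumption 3, the real Jordan form splits $\dot x=Ax+Bu$ into a Hurwitz part and chains
$$\dot\xi_k=\Omega\xi_k+\xi_{k+1}+B_ku\quad(1\le k<r),\qquad \dot\xi_r=\Omega\xi_r+B_ru.\tag{2}$$
Here $\Omega$ is the scalar $0$ or a $2\times2$ skew-symmetric matrix. The last equations of all the chains form the *core* $(A_0,B_0)$, in which $A_0$ is skew-symmetric. The core is a quotient of $(A,B)$. Under Assumption 2 it is therefore stabilizable, and hence controllable.

## III. Technical Lemmas

The proofs of the lemmas in this section are in the Appendices. The first lemma provides an averaging gain, in the spirit of [19].

**Lemma 1.** Under Assumptions 2 and 3, there is $K_0$ such that $M(t)=e^{-A_0t}B_0K_0e^{A_0t}$ satisfies
$$\beta:=\sup_{s,t}\Big\|\int_s^t(M(v)-I)\,dv\Big\|<\infty .$$
If $B_0$ has full row rank, one can take $\beta=0$.

We fix such a $K_0$ and put $b=\|B_0K_0\|=\|M(t)\|$. Since $M$ has mean $I$, we have $b\ge1$. If $A$ is Hurwitz, set $\beta=0$ and $b=1$.

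**Lemma 2.** Suppose that every product of consecutive matrices among $X_1,\dots,X_k$ has $\|\cdot\|_*$-norm at most $\Gamma$, where $\Gamma\ge1$. If $\epsilon=\sum_t\|Y_t-X_t\|_*\le1/\Gamma$, then
$$\|Y_1\cdots Y_k-X_1\cdots X_k\|_*\le2\Gamma^2\epsilon .$$

In the next two lemmas, $N\ge2$, the $S_t$ are $N\times N$ stochastic matrices, and $\tilde S_t$ is a $\delta$-perturbation of $S_t$.

**Lemma 3.** If $\sum_t\alpha(S_t)\le R$, $R\ge1$ and $6NR\delta\le1$, then $\tilde S_1\cdots\tilde S_k$ is a $12NR\delta$-perturbation of $S_1\cdots S_k$.

**Lemma 4.** Let $Q\ge50$ and $\Gamma_N=4(500N\ln Q)^{N-2}$. If $\Gamma_N\delta\le1$ and $k\le Q$, then
$$\|\tilde S_1\cdots\tilde S_k-S_1\cdots S_k\|_*\le\Gamma_N\delta .$$

**Remark 1.** The direct bound on this difference is $(1+\delta)^Q-1$. Lemma 4 makes the dependence on $Q$ polylogarithmic, with no assumption of mixing or of a lower bound on the entries.

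The last lemma drives the lower bound.

**Lemma 5.** Let $w=e^{-r+\mathrm i\theta}$ with $r>0$ and $0<|\theta|\le\pi$, and let $\Lambda\ge4$.

1. There is an integer $1\le q\le\pi/|\theta|$ with $|1-w^q|\ge1+|w|^{2q}/3$.
2. If $r\le1$ and $|\theta|/r<1/\Lambda$, then $q=\lfloor\Lambda/r\rfloor$ gives $1-w^q=e^{-r'+\mathrm i\theta'}$, where $|\theta'|\le\pi$ and
$$e^{-\Lambda}/4\le r'\le1,\qquad \frac{|\theta'|}{r'}\ge\frac\Lambda4\cdot\frac{|\theta|}r .$$

## IV. Evolution over Intervals Without Connectivity

### A. Weakly Coupled Cores

Let cores with states $y_i$ be coupled as in (1) with the gain $K_0$. Following [12], pass to the rotating frame $z_i=e^{-A_0t}y_i$. Then $\operatorname{diam}z=\operatorname{diam}y$ and
$$\dot z=-\phi\,(L(t)\otimes M(t))z.\tag{3}$$
Let $\tilde\Phi$ be the transition matrix of (3), and let $\Phi$ be that of $\dot\xi=-\phi L(t)\xi$. Put $\vartheta=\phi N\bar a$.

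**Lemma 6.** Suppose that (a) and (b) of Assumption 1 hold. Let $H\ge1$ and $Q=\lceil1280b^2H^2\rceil$. If $\Gamma_N\beta/\tau\le1/8$ and $2\tau\vartheta\le H/Q$, then there are times $0=s_0<s_1<\cdots$ such that
$$H/\vartheta\le s_{l+1}-s_l\le2H/\vartheta,\qquad \|\tilde\Phi(s_{l+1},s_l)-\Phi(s_{l+1},s_l)\|_*\le\tfrac14 .$$

*Proof.* Put $h=H/Q$ and $\delta=\beta/\tau$. Cut the intervals on which the graph is constant into cells with lengths in $[\tau,2\tau)$. Group consecutive cells into segments $J$ with $h/\vartheta\le|J|\le2h/\vartheta$. Each $[s_l,s_{l+1})$ is taken to consist of $Q$ segments. Define
$$S_J=I-\phi\int_JL\,dt,\qquad \tilde S_J=I-\phi\int_JL\otimes M\,dt .$$
The matrix $S_J$ is stochastic, with diagonal entries at least $1-2h\ge1/2$. On each cell $a_{ij}$ is constant, so
$$\Big\|\int_Ja_{ij}(M-I)\,dt\Big\|\le\delta\int_Ja_{ij}\,dt .$$
This bounds the errors of the off-diagonal blocks of $\tilde S_J$. The $i$-th diagonal block then has error at most $\delta(1-(S_J)_{ii})\le\delta(S_J)_{ii}$. Hence $\tilde S_J$ is a $\delta$-perturbation of $S_J$.

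By Lemma 4, a product of at most $Q$ matrices $\tilde S_J$ is within $1/8$ of the corresponding product of the $S_J$. In particular, its norm is at most $2$.

Next, $\int_J\|\phi L\otimes M\|_*\,dt\le4bh\le1$. By the Peano–Baker series, $\tilde S_J$ and $S_J$ are within $16b^2h^2$ of the respective transition matrices over $J$. Over $Q$ segments these errors sum to at most $1/80$. Apply Lemma 2 with $\Gamma=2$ to the $\tilde S_J$ and with $\Gamma=1$ to the $S_J$. The total difference is at most $1/8+8/80+2/80=1/4$. ∎

### B. Oscillators Joined by One Edge

Consider the harmonic oscillator
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.\tag{4}$$
Absorb $\phi$ into $K=[k_1\ k_2]$ and put $F=A-BK$. Identify $\mathbb R^2$ with $\mathbb C$, so that $e^{At}$ is multiplication by $e^{-\mathrm it}$. Let $z_i=e^{\mathrm it}x_i$.

A *move* $(i\leftarrow j)$ is an interval with the empty graph, followed by an interval with the single edge $(j,i)$ of weight $1$. Both intervals have lengths in $[\tau,2\tau]$. A move changes only $z_i$. Call $w\in\mathbb C$ *available* if, from every time and state, the two lengths can be chosen so that the move performs
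$$z_i\mapsto z_j+w(z_i-z_j).\tag{5}$$

**Lemma 7.** Let $\tau\ge\pi$ and let $F$ be Hurwitz. Then there is an available $w$ such that either $|w|\ge1$, or $w=e^{-r+\mathrm i\theta}$ with
$$r>0,\qquad \frac{\min\{1,r\}}{4\tau}\le|\theta|\le\pi,\qquad |1-w|\le16\tau r.\tag{6}$$

*Proof.* Let $W=e^{-At}e^{Ft}$, and write this real-linear map as $W\zeta=c_1\zeta+c_2\bar\zeta$. An edge that is on during $[s,s+t)$ maps $\zeta=z_i-z_j$ to
$$e^{-As}We^{As}\zeta=c_1\zeta+c_2e^{2\mathrm is}\bar\zeta .$$
The empty interval lets us choose $s$ modulo $\pi$. Hence, for $t\in[\tau,\tau+\pi]$, every point of the circle with center $c_1$ and radius $|c_2|$ is available.

Put $r=k_2t/2>0$, $\nu^2=1+k_1-k_2^2/4$ and $f(t)=\sin(\nu t)/\nu$, with $f(t)=t$ if $\nu=0$. Then
$$e^{Ft}=e^{-r}\big[\cos(\nu t)I+f(t)(F+\tfrac{k_2}2I)\big].$$
With $\kappa=k_1+\mathrm ik_2$, we have $BK\zeta=\frac{\mathrm i}2(\bar\kappa\zeta+\kappa\bar\zeta)$. Therefore
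$$|c_2|=e^{-r}\varrho,\quad\text{where }\varrho=\tfrac12|f(t)|\,\|K\|,\qquad |c_1|^2-|c_2|^2=\det W=e^{-2r}.$$

We can choose $t\in[\tau,\tau+\pi]$ with $|f(t)|\ge(1+\|K\|)^{-1/2}$, as follows.

- If $\nu^2\le0$, then $f(t)\ge t\ge1$.
- If $0<\nu<1$, some $t$ has $|\sin\nu t|\ge\sin(\nu\pi/2)\ge\nu$.
- If $\nu\ge1$, some $t$ has $|\sin\nu t|=1$, and $\nu^2\le1+\|K\|$.

With $\varepsilon=\min\{1,\|K\|\}$, this choice gives $\varrho\ge\varepsilon/3$.

The point of the circle farthest from $0$ has modulus at least $e^{-r}(1+\varrho)\ge e^{-r+\varepsilon/4}$. If $r\le\varepsilon/4$, we obtain the first alternative.

Suppose $r>\varepsilon/4$. The tangents from $0$ touch the circle at two points of modulus $e^{-r}$, separated by the angle $2\arctan\varrho<\pi$. One of them, $w$, has principal argument satisfying $|\theta|\ge\arctan\varrho\ge\varepsilon/4$. Since $r\le\|K\|\tau$, we have $\varepsilon\ge\min\{1,r\}/\tau$. This proves the bound on $\theta$.

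Finally, if $\|K\|t\le1$, then $|1-w|\le\|W-I\|\le e^{\|K\|t}-1\le4\tau\varepsilon$. Otherwise $\varepsilon\ge1/(2\tau)$, and $|1-w|\le2\le4\tau\varepsilon$. In both cases $|1-w|\le16\tau r$. ∎

## V. Synchronization under Joint Connectivity

### A. Agents Without Exponentially Unstable Modes

**Theorem 1.** Let Assumptions 2 and 3 hold, let $0<\tau\le T$, and suppose that
$$\tau\ \ge\ 32\beta\Big[1000N^5\ln\frac{3b\bar aT}{\tau}\Big]^{N-2}.\tag{7}$$
Then there is $\phi_0>0$ such that, for each $\phi\in(0,\phi_0]$, some $K$ makes $(K,\phi)$ synchronize $\mathcal S(\tau,T)$ uniformly exponentially. If $A$ is marginally stable, $K$ can be chosen to depend only on $(A,B)$.

It follows that $\tau^*(T)=O((\log T)^{N-2})$. If $B_0$ has full row rank, then $\tau^*(T)=0$ for every $T$. This is the case, for example, when $0$ is the only eigenvalue of $A$ on the imaginary axis.

**Remark 2.** The dwell-time bound in the proof of [1, Theorem 2] is a sum over the switchings in a window. With $T/\tau$ terms of unit order, it requires $\tau$ of order $\sqrt T$, in addition to the assumption on the state. Condition (7) involves no trajectory and depends on $T/\tau$ only through its logarithm. The numerical constants have not been optimized.

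The next result shows that the order in Theorem 1 cannot be improved, even by large gains.

**Theorem 2.** For each $N\ge3$ there is $T_N$ with the following property. Let the agents be the oscillators (4), let $T\ge T_N$, and let
$$\tau\ \le\ \Big(\frac{\ln T}{8N+40}\Big)^{N-2}.\tag{8}$$
Then no pair $(K,\phi)$ synchronizes $\mathcal S(\tau,T)$. Graphs with weights in $\{0,1\}$ suffice to prevent synchronization.

**Example 1.** For (4), the gain $K_0=[0\ 2]$ has $b=2$ and $\beta=1$. Hence, for large $T$,
$$\Big(\frac{\ln T}{8N+40}\Big)^{N-2}\le\tau^*(T)\le32\big(1000N^5\ln(6\bar aT)\big)^{N-2}.$$
Over undirected graphs from a finite family, the same oscillators are synchronized by $K=B^{\mathrm T}$ for all $\tau$ and $T$ [6].

### B. Exponentially Unstable Agents

**Theorem 3.** Let Assumption 2 hold, and let $A$ have an eigenvalue with positive real part. Then, for all large $T$,
$$\frac T{2n+6}\le\tau^*(T)\le T .$$

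Among stabilizable agents, Assumption 3 is thus necessary and sufficient for $\tau^*(T)=o(T)$. In low dimension the three theorems cover every case.

**Corollary 1.** Let $n\le2$ and let Assumption 2 hold.

1. If $A$ has an eigenvalue with positive real part, then $\tau^*(T)=\Theta(T)$.
2. If $A$ has eigenvalues $\pm\mathrm i\omega\ne0$ and $\operatorname{rank}B=1$, then $\tau^*(T)=\Theta((\log T)^{N-2})$.
3. In all other cases, $\tau^*(T)=0$ for every $T$.

*Proof.* Case 1 is Theorem 3. In case 2, a change of coordinates and of the time scale reduces the agent to (4). In case 3, either $A$ is Hurwitz or $B_0$ has full row rank. ∎

## VI. Proof of the Main Results

### A. Proof of Theorem 1

If $A$ is Hurwitz, take $K=0$. Otherwise set
$$\mu=\frac{\bar aT}\tau,\qquad \eta=\frac1{18N^N\mu},\qquad H=4N^2\eta^{-N^2},$$
$$Q=\lceil1280b^2H^2\rceil,\qquad \phi_0=\frac H{3N\bar aTQ}.$$
Fix $\phi\le\phi_0$. Then $3T\vartheta\le H/Q\le1$.

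*Step 1: The scalar system.* This step is a quantitative form of a standard argument [4].

Consider an interval of length $3T$. The union graph over its middle third contains a spanning tree. Since $\tau\le T$, each edge of this tree is present for time at least $\tau$ within the interval.

An interval $J$ of length $1/\vartheta$ contains at least $1/(6T\vartheta)$ disjoint intervals of length $3T$. There are $N^{N-1}$ rooted spanning trees on $N$ nodes. Hence the edges of one of them satisfy $\phi\int_Ja_{ij}\,dt\ge1/(6N^N\mu)$.

Entrywise, $\vartheta I-\phi L\ge\phi\mathcal W\ge0$. The transition matrix over $J$ is therefore at least $e^{-1}(I+\phi\int_J\mathcal W\,dt)$. Its diagonal entries and its entries on the tree are at least $\eta$.

Among $N^2$ consecutive such intervals, some node $v$ is the root at least $N$ times. After $l$ intervals, consider the set of $i$ with $\Phi_{iv}\ge\eta^l$. This set contains $v$ and never shrinks. Unless it is already full, it grows whenever $v$ is the root.

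After $N^2$ intervals, column $v$ is thus at least $\eta^{N^2}$, and diameters have contracted by the factor $1-\eta^{N^2}$. Over any interval of length at least $H/\vartheta$, it follows that
$$\operatorname{diam}(\Phi z)\le e^{-3}\operatorname{diam}z\le\tfrac1{16}\operatorname{diam}z.\tag{9}$$

*Step 2: The core.* Since $N\ge3$,
$$\ln Q\le\ln(20496N^4b^2)+2N^2\ln(18N^N\mu)\le2N^4\ln(3b\mu).$$
Thus (7) gives $\Gamma_N\beta/\tau\le1/8$, and Lemma 6 applies.

Both $\Phi$ and $\tilde\Phi$ fix every synchronized state. We may therefore subtract $z_1$ from all the $z_i$, after which $\max_i\|z_i\|\le\operatorname{diam}z$. Lemma 6 and (9) now yield
$$\operatorname{diam}z(s_{l+1})\le\big(\tfrac1{16}+2\cdot\tfrac14\big)\operatorname{diam}z(s_l)=\tfrac9{16}\operatorname{diam}z(s_l).$$
The coefficients of (3) and the gaps $s_{l+1}-s_l$ are bounded uniformly over the class. Hence the cores synchronize uniformly exponentially, at some rate $\lambda>0$.

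*Step 3: The full agent.* We use a low-gain scaling [20]. For $\nu\in(0,1]$ and each chain (2), put
$$v_k=\nu^{r-k}\xi_k,\qquad y=\sum_{k=1}^r\binom{r-1}{k-1}v_k .$$
For $k<r$ we have $\dot v_k=\Omega v_k+\nu v_{k+1}+\nu^{r-k}B_ku$. Eliminate $v_r$ in favor of $y$. Stack the variables $y$ and $v=(v_1,\dots,v_{r-1})$ over all chains to obtain
$$\dot y=A_0y+B_0u+\nu g_1(y,v,u),\qquad \dot v=(A_1+\nu F_1)v+\nu g_2(y,u).$$
The maps $g_1,g_2$ are linear and bounded uniformly in $\nu$. On each chain, $A_1=I\otimes\Omega$ and $F_1=C\otimes I$, where $C$ is the companion matrix of $(s+1)^{r-1}$. These matrices commute and $A_1$ is skew-symmetric, so $\|e^{(A_1+\nu F_1)t}\|\le ce^{-\nu t/2}$.

Define $K$ by $Kx=K_0y$. Let $\Delta y=(y_i-y_1)_{i\ge2}$ and $\Delta v=(v_i-v_1)_{i\ge2}$, where $i$ now indexes the agents. The inputs are bounded by a constant multiple of $\|\Delta y\|$. Step 2 and variation of constants give
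$$\|\Delta y(t)\|\le ce^{-\lambda(t-s)}\|\Delta y(s)\|+c\nu\int_s^te^{-\lambda(t-\sigma)}\big(\|\Delta y\|+\|\Delta v\|\big)\,d\sigma,$$
$$\|\Delta v(t)\|\le ce^{-\nu(t-s)/2}\|\Delta v(s)\|+c\nu\int_s^te^{-\nu(t-\sigma)/2}\|\Delta y\|\,d\sigma,$$
with $c$ independent of $\nu$ and of the graph.

Let $Y$ and $V$ be the suprema over $\sigma\in[s,t]$ of $e^{\nu(\sigma-s)/4}\|\Delta y(\sigma)\|$ and $e^{\nu(\sigma-s)/4}\|\Delta v(\sigma)\|$. For $\nu\le2\lambda$,
$$Y\le c\|\Delta y(s)\|+\frac{2c\nu}\lambda(Y+V),\qquad V\le c\|\Delta v(s)\|+4cY.$$
Choose $\nu$ so small that also $2c\nu(1+4c)/\lambda\le1/2$. Then $Y$ and $V$ are bounded by a constant multiple of the initial error, so $\Delta y$ and $\Delta v$ decay exponentially. The Hurwitz part is driven by exponentially decaying inputs, and so it decays as well.

If $A$ is marginally stable, all chains have length one and $K$ does not involve $\nu$. ∎

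### B. Proof of Theorem 2

It suffices to treat equality in (8). Put $\Lambda=\ln T/(2N+10)$, so that $\tau=(\Lambda/4)^{N-2}$. We take $\Lambda$ large, depending only on $N$.

If $F$ is not Hurwitz, the constant star centered at node $N$ prevents synchronization. Otherwise, take $w$ from Lemma 7. If $|w|\ge1$, repeat the moves $(1\leftarrow N),\dots,(N-1\leftarrow N)$. This graph lies in $\mathcal S(\tau,T)$, and no move reduces $|z_1-z_N|$.

We may therefore assume (6). We regard moves as the linear maps (5) on $\mathbb C^N$. For a given initial state, Lemma 7 realizes any sequence of moves by a switching graph with dwell time $\tau$. Put $\bar r=\min\{1,r\}$.

*Step 1: Amplifying the multiplier.* We construct $w_1=w$ and $w_{l+1}=1-w_l^{q_l}$ for $l=1,\dots,k$, where $k\le N-2$, such that
$$|w_l|<1\quad(l\le k),\qquad |w_{k+1}|\ge1+g,\qquad g:=|w_k|^{2q_k}/3 .$$

If $r>1$, take $k=1$ and use Lemma 5.1. This gives $q_1\le4\pi\tau$.

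If $r\le1$, write $w_l=e^{-r_l+\mathrm i\theta_l}$ and apply Lemma 5.2 as long as $|\theta_l|/r_l<1/\Lambda$. Initially this ratio is at least $1/(4\tau)$, and $(\Lambda/4)^{N-3}/(4\tau)=1/\Lambda$. So we stop at some $k\le N-2$. Now apply Lemma 5.1. It gives $q_kr_k\le\pi\Lambda$, and hence $g\ge e^{-2\pi\Lambda}/3\ge e^{-7\Lambda}$.

Let $p$ be the least integer with $|w|^p\le ge^{-2N\Lambda}$. If $r\le1$, then $p\le(2N+7)\Lambda/r+1$. If $r>1$, then $p\le2q_1+2N\Lambda+3$. In both cases,
$$p,\ q_1\le e^\Lambda/\bar r,\qquad q_l+1\le4\pi\Lambda e^\Lambda+1\le e^{2\Lambda}\quad(2\le l\le k).\tag{10}$$

*Step 2: A word with multiplier $w_{k+1}$.* Call $p$ repetitions of a move a *copy*. Define words recursively, read from left to right:
$$\mathsf P_1(j)=(1\leftarrow j),$$
$$\mathsf P_{l+1}(j)=(l\leftarrow j)^p\ \ \mathsf P_l(l+1)^{q_l}\ \ (l+1\leftarrow l)^p\qquad(j>l+1).$$
By induction, the edges of $\mathsf P_l(j)$ connect $j$ to all of $1,\dots,l$. Let $\mathsf P=\mathsf P_{k+1}(N)$.

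The word $\mathsf P_2$ has two copies and at most $3e^\Lambda/\bar r$ moves. Passing from $\mathsf P_l$ to $\mathsf P_{l+1}$ multiplies each count by at most $q_l+1$. By (10), $\mathsf P$ has at most $2e^{(2N-6)\Lambda}$ copies, and its number of moves satisfies
$$\ell\le e^{2N\Lambda}/\bar r.\tag{11}$$

The *ideal* version of a word replaces each copy $(i\leftarrow j)^p$ by the exact assignment $z_i:=z_j$. We claim that the ideal $\mathsf P_l(j)$ sets all of $z_1,\dots,z_l$ to $z_j+w_l(z_l-z_j)$ and changes nothing else.

This is clear for $l=1$. In $\mathsf P_{l+1}(j)$, node $l$ first takes the value $z_j$. The $q_l$ repetitions then bring nodes $1,\dots,l$ to
$$z_{l+1}+w_l^{q_l}(z_j-z_{l+1})=z_j+w_{l+1}(z_{l+1}-z_j).$$
Node $l+1$ finally takes this value, which proves the claim.

For $l\le k$, every power of the ideal $\mathsf P_l(j)$ therefore has norm at most $3$. A contiguous subword of the ideal $\mathsf P_{l+1}$ consists of at most two assignments, two subwords of $\mathsf P_l$, and one such power. By induction, all contiguous subwords of the ideal $\mathsf P$ have norm at most some $\Gamma$ that depends only on $N$.

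Each copy is within $2|w|^p$ of its assignment. These errors sum to at most $4ge^{-6\Lambda}$. By Lemma 2, $\mathsf P$ is within $g/8$ of its ideal version, and so is each contiguous subword that does not cut a copy. A partial copy has norm at most $3$. Thus every contiguous subword of $\mathsf P$ has norm at most $\Gamma'=9(\Gamma+1)$.

*Step 3: Enforcing joint connectivity.* Put $m=\lceil e^{(2N+9)\Lambda}\rceil$.

If $\ell\le m$, append to $\mathsf P$ the moves $(i\leftarrow N)$ for $k+1<i<N$. The union of the edges is then rooted, and the action on $z_1,\dots,z_{k+1}$ is unchanged.

If $\ell>m$, then (11) forces $r<1$. Hence $g\ge e^{-7\Lambda}$ and $r\ell/m\le e^{-9\Lambda}$. Cut $\mathsf P$ into at most $2\ell/m$ pieces of at most $m$ moves. After each piece, insert $(1\leftarrow N),\dots,(N-1\leftarrow N)$.

By (6), each inserted move is within $32\tau r$ of the identity. These deviations sum to at most $64N\tau e^{-9\Lambda}$. By Lemma 2, the product changes by at most $128\Gamma'^2N\tau e^{-9\Lambda}\le g/8$.

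In both cases, repeat the resulting word forever. The infinite word is a concatenation of rooted pieces, each lasting at most $4\tau(m+N)\le T/2$. Every window of length $T$ contains a whole piece, so the switching graph lies in $\mathcal S(\tau,T)$.

*Step 4: Divergence.* Start with $z_1=\dots=z_{k+1}=1$ and $z_N=0$. Node $N$ never moves. On $(z_1,\dots,z_{k+1})$, one repetition acts by a matrix within $g/4$ of the map $z\mapsto w_{k+1}z_{k+1}\mathbf 1$.

Suppose that $\max_{i\le k+1}|z_i|\le2|z_{k+1}|$. Then the new values $z_i'$ satisfy
$$|z_i'-w_{k+1}z_{k+1}|\le\tfrac g2|z_{k+1}|,\qquad i\le k+1.$$
Since $|w_{k+1}|\ge1+g$ and $g\le1/3$, the supposition holds again for $z'$, and $|z_{k+1}'|\ge(1+g/2)|z_{k+1}|$. Thus $\|x_{k+1}-x_N\|=|z_{k+1}|$ is unbounded. ∎

### C. Proof of Theorem 3

*Upper bound.* If $\tau=T$, every graph that occurs is rooted. The Laplacians of rooted graphs with weights in $\{0\}\cup[1,\bar a]$ form a compact set. Each has a simple zero eigenvalue, and its other eigenvalues have positive real parts [3]. These real parts are therefore at least some $\sigma>0$.

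Let $P>0$ solve $A^{\mathrm T}P+PA-PBB^{\mathrm T}P+I=0$. Use the standard gain $K=B^{\mathrm T}P$ with $\phi=1/\sigma$. Then $A-\phi\lambda BK$ is Hurwitz whenever $\operatorname{Re}\lambda\ge\sigma$.

The matrices governing $(x_i-x_1)_{i\ge2}$ thus form a compact set of Hurwitz matrices, and they share an exponential decay bound. For large $T$, each interval between switchings at least halves the error.

*Lower bound.* Let $v^*A=\lambda v^*$ with $v\ne0$ and $\operatorname{Re}\lambda>0$. Put $\tau=T/(2n+6)$ and $\mu=e^{\lambda\tau}$, and take $T$ so large that $|\mu|\ge3$. We may assume that $F=A-\phi BK$ is Hurwitz, since otherwise a constant star prevents synchronization. Put $E=e^{F\tau}$.

Start with $x_N=0$ and $v^*x_1\ne0$, and repeat the following round with unit weights.

1. Nodes $2,\dots,N-1$ listen to $N$ for time $\tau$.
2. Node $2$ listens to node $1$ for time $q\tau$, where $q\in\{1,\dots,n+1\}$.
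3. Node $1$ listens to node $2$ for time $\tau$.

Each round is rooted and lasts at most $T/2$. The graph therefore lies in $\mathcal S(\tau,T)$.

Let $\xi=v^*x_1$ at the start of a round, and let $\Delta=x_2-x_1$ after its first phase. At the end of the round, $v^*x_1$ equals
$$\xi_q=\mu^{q+2}\xi+v^*(e^{A\tau}-E)E^q\Delta .$$
Let $\chi(s)=\sum_{l=0}^n\chi_ls^l$ be the characteristic polynomial of $E$. The Cayley–Hamilton theorem gives
$$\sum_{l=0}^n\chi_l\,\xi_{l+1}=\mu^3\chi(\mu)\,\xi .$$
The roots of $\chi$ lie in the unit disc, so $\sum_l|\chi_l|\le2^n\le|\chi(\mu)|$. Hence some $q$ has $|\xi_q|\ge27|\xi|$. Choosing such a $q$ in each round makes $x_1-x_N$ unbounded. ∎

## VII. Conclusion

We have studied the dwell time that a static gain needs on directed, jointly connected networks of fixed size with bounded weights. For stabilizable agents without exponentially unstable modes, order $(\log T)^{N-2}$ suffices, and single-input harmonic oscillators require this order. For stabilizable agents with an exponentially unstable mode, the order is $T$.

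These statements concern the worst case over a class of networks, and a particular network may allow faster switching. The logarithmic lower bound is proved only for second-order oscillators. Whether it holds for every agent whose matrix $B_0$ lacks full row rank remains open.

## Appendix A: Proof of Lemma 1

The matrix $e^{-A_0t}B_0B_0^{\mathrm T}e^{A_0t}$ is a finite sum of constant and sinusoidal terms. Its mean $G$ commutes with $e^{A_0t}$.

If $v^{\mathrm T}Gv=0$, then $B_0^{\mathrm T}e^{A_0t}v$ has zero mean square and so vanishes identically. Controllability then gives $v=0$. Hence $G>0$.

With $K_0=B_0^{\mathrm T}G^{-1}$, the matrix $M(t)-I$ is a finite sum of sinusoids of nonzero frequency. Its primitive is therefore bounded. If $B_0$ has full row rank, choose $K_0$ with $B_0K_0=I$. ∎

## Appendix B: Proof of Lemma 2

Expand the product in the differences $Y_t-X_t$. The terms with exactly $l$ differences have total norm at most $\Gamma^{l+1}\epsilon^l/l!$. Summing over $l\ge1$ gives $\Gamma(e^{\Gamma\epsilon}-1)\le2\Gamma^2\epsilon$. ∎

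## Appendix C: Proof of Lemma 3

Write $\alpha_t=\alpha(S_t)$, and call $S_t$ *light* if $\alpha_t\le1/3$. Given the other rows of $\hat S_t$, at most one choice of row $i$ makes it a permutation matrix. Hence every row of $S_t$ has an entry at least $1-\alpha_t$. For a light factor these entries lie in distinct columns, since otherwise $\alpha_t\ge(1-\alpha_t)^2>1/3$.

Consider a run of consecutive light factors with total activity $R'$. By relabeling the states after each factor, we may assume that $(S_t)_{ii}\ge1-\alpha_t$. Since block rows sum to $I$, the $i$-th diagonal block has error at most $\delta\alpha_t\le\frac32\delta\alpha_t(S_t)_{ii}$.

Entry $(i,j)$ of the product of the run is the sum of the weights $p(\omega)$ of all state sequences $\omega$ from $i$ to $j$. Let $J(\omega)$ count the changes of state in $\omega$. The perturbation alters the weight of $\omega$ by at most
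$$p(\omega)\big(e^{\delta J(\omega)+3\delta R'/2}-1\big).$$
We claim that
$$\sum_\omega p(\omega)e^{J(\omega)}\le e^{N-1+7R'/2}\sum_\omega p(\omega).\tag{12}$$

To see this, start at $i$. As long as the current state is not $j$, mark the last jump of $\omega$ out of that state and pass to the state it enters. The states obtained are distinct, so at most $N-1$ jumps are marked.

Group the sequences according to the times and states of their marked jumps. Fix a group, and let $\Pi$ be the product of the entries at those jumps. Multiplying the off-diagonal entries of $S_t$ by $e$ gives row sums at most $1+2\alpha_t$. The group therefore contributes at most $e^{N-1+2R'}\Pi$ to the left side of (12).

The group also contains the sequence that makes only the marked jumps. Its weight is at least $\Pi\prod_t(1-\alpha_t)\ge\Pi e^{-3R'/2}$. This proves (12).

Since $\delta\le1$, Jensen's inequality and (12) give
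$$\sum_\omega p(\omega)e^{\delta J(\omega)}\le e^{\delta(N-1+7R'/2)}\sum_\omega p(\omega).$$
The run is thus an $(e^{\delta(N-1+5R')}-1)$-perturbation.

At most $3R$ factors are not light, and there are at most $3R+1$ maximal runs. The whole product is therefore an $(e^x-1)$-perturbation, where
$$x=\delta\,[\,3R+(3R+1)(N-1)+5R\,]\le6NR\delta\le1 .$$
Finally, $e^x-1\le12NR\delta$. ∎

## Appendix D: Proof of Lemma 4

We use induction on $N$.

*The case $N=2$.* Build the products by multiplying on the left, one factor at a time. Let $g$ be the norm of the difference between the two blocks in the first block column of the current perturbed product. Initially $g=1$.

For a factor with off-diagonal entries $a$ and $a'$, put $u=\min\{a,1-a\}+\min\{a',1-a'\}$. Since block rows sum to $I$, the errors of the two off-diagonal blocks sum to at most $\delta u$. The factor therefore multiplies $g$ by at most
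$$|1-a-a'|+\delta u\le1-u+\delta u\le1-u/2 .$$
It increases the largest block error in the first column by at most $\delta ug$.

By telescoping, the quantities $ug$ sum to at most $2$. Each block of the first column thus has error at most $2\delta$. The second column has the opposite errors, so the total is at most $4\delta=\Gamma_2\delta$.

*The step from $N-1$ to $N$.* Let $D$ be the supremum of the error over all admissible sequences of length at most $Q$. It is finite, being at most $(1+\delta)^Q-1$. Fix a sequence of length $k$ and write $\alpha_t=\alpha(S_t)$. Independently for each $t$, let
$$(X_t,\tilde X_t)=\begin{cases}(\hat S_t,\ \hat S_t)&\text{with probability }1/2,\\(S_t,\ 2\tilde S_t-S_t)&\text{with probability }1/2.\end{cases}$$
Then $\mathbb EX_t=S_t$ and $\mathbb E\tilde X_t=\tilde S_t$. Moreover, $\tilde X_t$ is a $2\delta$-perturbation of $X_t$.

Call $t$ a *collision* if the first case occurs and $\hat S_t$ has a zero column. This has probability $\alpha_t/2$. If $t$ is not a collision, then $\alpha(X_t)\le\alpha_t$.

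Let $\sigma$ be the first index that ends a collision-free interval with $\sum\alpha_t\ge2\ln(4Q)$. Put $\sigma=k$ if there is none. A union bound over the start of the interval gives $\mathbb P(\sigma<k)\le1/4$.

Every collision-free interval within $\{1,\dots,\sigma\}$ has total activity at most $2\ln(4Q)+1\le3\ln Q$. By Lemma 3, its perturbed product is a $\delta'$-perturbation, where $\delta'=72N\delta\ln Q$. The hypothesis of that lemma follows from $\Gamma_N\delta\le1$.

At a collision, write $X_t=\tilde X_t=UV$, where $U$ and $V$ are 0–1 stochastic matrices of sizes $N\times(N-1)$ and $(N-1)\times N$. Cut the product $X_1\cdots X_\sigma$ between $U$ and $V$ at every collision. Each perturbed piece is a $\delta'$-perturbation of the corresponding unperturbed piece. All pieces except the first and the last have size $(N-1)\times(N-1)$.

Put $\epsilon=\Gamma_{N-1}\delta'$. Then $\epsilon\le\frac16\Gamma_N\delta\le\frac16$ and $\delta'\le\epsilon/4$. The induction hypothesis applies to the middle pieces and gives, for every outcome,
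$$\|\tilde X_1\cdots\tilde X_\sigma-X_1\cdots X_\sigma\|_*\le(1+\delta')^2(1+\epsilon)-1\le3\epsilon .$$
In particular, $\|\tilde X_1\cdots\tilde X_\sigma\|_*\le2$.

Since $\sigma$ is a stopping time, independence gives
$$\tilde S_1\cdots\tilde S_k=\mathbb E\big[\tilde X_1\cdots\tilde X_\sigma\,\tilde S_{\sigma+1}\cdots\tilde S_k\big],$$
and the same identity holds without tildes. The two trailing products differ by at most $D$, and they coincide when $\sigma=k$. Subtracting the identities yields
$$\|\tilde S_1\cdots\tilde S_k-S_1\cdots S_k\|_*\le3\epsilon+2D\,\mathbb P(\sigma<k)\le3\epsilon+D/2 .$$
Taking the supremum gives $D\le6\epsilon\le\Gamma_N\delta$. ∎

## Appendix E: Proof of Lemma 5

For part 1, take $q=\lceil\pi/(2|\theta|)\rceil$. Then $\pi/2\le q|\theta|\le\pi$, so $\operatorname{Re}w^q\le0$. Hence
$$|1-w^q|\ge\sqrt{1+|w|^{2q}}\ge1+|w|^{2q}/3 .$$

For part 2, write $w^q=ue^{\mathrm i\psi}$ with $u=e^{-qr}$ and $\psi=q\theta$. Since $\Lambda-1\le qr\le\Lambda$,
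$$e^{-\Lambda}\le u\le\tfrac12,\qquad \tfrac34\Lambda|\theta|/r\le|\psi|<1 .$$
As $\cos\psi>1/2$, we have $(1-u)^2\le|1-w^q|^2\le1-u/2$. Therefore $u/4\le r'\le2u\le1$. Also,
$$|\theta'|\ge|\sin\theta'|\ge u|\sin\psi|\ge\tfrac56u|\psi| .$$
It follows that $|\theta'|/r'\ge\frac5{12}|\psi|\ge\frac14\Lambda|\theta|/r$. ∎
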